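\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\falg}{\mathsf{DPForward}}
\newcommand{\kalg}{\mathsf{DPKendall}}
\newcommand{\prune}{\mathsf{Prune}}

\begin{document}
\title{Private Forward Selection Without Feature Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forward selection builds a sparse linear model by repeatedly adding a feature that improves the least squares fit. It needs no feature bounds and discounts redundant features, but one record can change every choice it makes. We give an $(\eps,\delta)$-differentially private version that runs in expected polynomial time and is unaffected by the location and scale of each feature. It needs only a bound on the number of records and a label bound that may be exponentially loose. On every dataset, it removes some records and selects a feature set that no single added feature appreciably improves on the rest. If the features are $b$-bit integers in unknown units, it removes $\tilde O(Kb/\eps^2)$ records, where $K$ is the usual bound on the number of greedy steps needed to reach the final fit. This count is polylogarithmic in the number of features.

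For $n$ Gaussian samples from a $k$-sparse model with noise variance $\sigma^2$, the excess risk is $\tilde O(\sigma^2k/(\gamma\eps n))$ once $n \geq \tilde O(k/(\gamma\eps^2))$, up to a factor logarithmic in the signal-to-noise ratio. Here $\gamma$ lower bounds the eigenvalues of the partial correlation matrices of the relevant features. The covariance may be singular, and $k$ is not an input. For constant $\gamma$ and $\eps$, this is the non-private minimax rate up to logarithmic factors.
\end{abstract}

\section{Introduction}
A differentially private~\cite{DMNS06} regression algorithm is hard to use if it asks for feature bounds that can only be learned from the data. The known algorithms that avoid such bounds need more records than features. Dick, Gillenwater, and Joseph~\cite{DGJ23} therefore proposed selecting a few features privately before fitting a model. Their algorithm, $\kalg$, greedily chooses features that have high Kendall correlation with the label and low Kendall correlation with earlier choices.

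Ranks give $\kalg$ its low sensitivity, and they also limit it. As its authors point out, ranks do not separate linear relationships from monotone ones and are poorly suited to tied values. The user must also choose the number of features. The utility analysis covers independent Gaussian features and their copies. They leave open how to capture more than monotonicity while keeping sensitivity low.

Without privacy, forward selection addresses all of these issues. It scores a feature by the drop in squared error when that feature joins the current model, and it stops when no drop is large. The obstacle is that one record can control this score. Subsample-and-aggregate is a generic remedy, but a model with $K$ features needs blocks of at least $K$ records, and composition over $K$ steps needs about $\sqrt K$ blocks. That gives $K^{3/2}$ records. We show that the cost can be nearly linear in $K$.

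\subsection{Our Contributions}
Our starting point is that the directions added by forward selection are orthogonal. A record's squared influence on a step is controlled by how much that step raises its \emph{leverage}. A record that is removed when its leverage becomes noticeable therefore has small total influence, however long the algorithm runs. The work lies in making the removals private too, and in accounting for the features that are examined and rejected. We obtain three results.

\begin{enumerate}
\item We introduce $\falg$, which outputs a feature set and a linear model. It is $(\eps,\delta)$-DP for arbitrary real features and runs in expected polynomial time (Theorem~\ref{thm:privacy}). Besides loose bounds on the labels and the number of records, it takes one unitless stopping threshold $\theta$.
\item On every dataset, $\falg$ ends with a feature set and a subset of the records on which no further feature lowers the squared error by more than a $2\theta$ fraction, up to a tiny additive term (Theorem~\ref{thm:utility}). It selects at most $K \approx \theta^{-1}\ln\frac{1}{1-R^2}$ features, where $R^2$ describes the final fit. For $b$-bit features it removes $\tilde O(Kb/\eps^2)$ records. For real features, $b$ is replaced by the logarithm of the factor by which the removals shrink the Gram matrix. Under the submodularity condition used to analyze non-private forward selection, its error on the retained records is within $1+\alpha$ of the best $k$-feature error on all records (Corollary~\ref{cor:oracle}).
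\item For Gaussian data, one choice of $\theta$ gives excess risk $\tilde O(\sigma^2k/(\gamma\eps n))$ for every sparsity $k$ with $n \geq \tilde O(k/(\gamma\eps^2))$, up to a factor logarithmic in the signal-to-noise ratio (Theorem~\ref{thm:gaussian}). The covariance enters only through a partial correlation parameter $\gamma$, which equals $1$ in the model of~\cite{DGJ23}. To our knowledge, no earlier efficient private algorithm has sample complexity nearly linear in $k$ without feature bounds or a bound on the restricted condition number.
\end{enumerate}

\subsection{Related Work}
Most private algorithms for sparse regression take bounds on the data or the model as input. Examples include private Frank--Wolfe~\cite{TTZ15}, noisy hard thresholding~\cite{CWZ21}, and exponential mechanisms over supports~\cite{RWT23,PBM25}. The analysis of hard thresholding also needs a well-conditioned design. Recent work treats heavy-tailed noise~\cite{CYZZ26}, minimax support recovery under public model bounds~\cite{GC26}, and efficient pure privacy for structured problems such as isotropic sparse mean estimation~\cite{Pure26}. Aggregating Lasso fits across subsamples~\cite{KST12,ST13} avoids bounds, but requires the subsamples to agree on a support. Private greedy algorithms for general submodular functions~\cite{MBKK17} assume low sensitivity and compose over steps.

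The closest results in spirit concern dense regression. The Tukey mechanism~\cite{AJRV23} needs no bounds, and Anderson et al.~\cite{ABMT25} handle Gaussian designs with unknown covariance. Brown et al.~\cite{ISSP24}, building on~\cite{BHS23}, obtain sample complexity linear in the dimension with no dependence on the condition number. They filter out records with large leverage or residual, and their accuracy guarantee applies when the data has no such records. We use the same two diagnostics. Our filter is randomized, may remove many records, and runs while the feature set changes.

Finally, several of our tools have precedents. The idea that a record need only pay for the steps that involve it goes back to private set cover~\cite{GLMRT10} and appears in later accounting methods~\cite{KMS21,FZ21,CL23}. In our setting, a record's involvement is its leverage, which depends on every other record. The proof of Lemma~\ref{lem:race} is a self-normalized martingale argument in the style of~\cite{FGL15}. Counting removals with a determinant follows Dunagan and Vempala~\cite{DV04}. Greedy selection with a decreasing threshold is from~\cite{BV14}, and the submodularity ratio is from Das and Kempe~\cite{DK11}.

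\section{Preliminaries}
A database $D$ consists of $n \leq N$ rows $(x_j,y_j) \in \R^d \times [-M,M]$, where $N,M \geq 3$ are public. We append a constant feature with index $0$. Both bounds are mild. A noisy count supplies $N$, and $M$ can be the largest number in the label's storage format. Any row with a larger label is discarded in advance. We count arithmetic operations on real numbers.

\begin{definition}[\cite{DMNS06}]
Two databases are \emph{neighbors} if one is the other with a row added. An algorithm $\mathcal A$ is \emph{$(\eps,\delta)$-DP} if $\Pr[\mathcal A(D) \in O] \leq e^\eps\,\Pr[\mathcal A(D') \in O]+\delta$ for all neighbors $D,D'$ and all events $O$.
\end{definition}

We take $\eps,\delta \in (0,1]$ and $\theta \in [1/N,1]$, and set
\[
B=\left\lceil c_0\ln\frac{Nd\ln M}{\eps\delta}\right\rceil,\qquad W=\frac{c_1B^4}{\eps},\qquad \lambda=\frac1{W^2}.
\]
Here $c_1$ is a large absolute constant, and $c_0$ is large given $c_1$. The notation $\tilde O$ hides powers of $B$. A probability is \emph{negligible} if it is at most $(NdB\ln M)^{O(1)}2^{-\Omega(B)}$. For large $c_0$, the negligible probabilities in each proof sum to less than $\delta/10$.

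We will view every random choice as a race between exponential clocks.

\begin{definition}
A \emph{race process} consists of a bounded number of races. Before each race, the history determines a finite measure $q$ on a set of \emph{moves} and a time limit. The limit may be infinite if $q \neq 0$. The first arrival of a Poisson process with intensity $dt \times q$ is executed, provided it comes before the limit. The \emph{transcript} lists the executed moves and their times. Two race processes $P,P'$ are \emph{matched} if, after each history, they have the same limit and their measures satisfy $q'=e^{\Delta}q$ for a real function $\Delta$ of the move.
\end{definition}

For matched processes, the log likelihood ratio of a transcript is
\begin{equation}
\label{eq:llr}
\Lambda=\ln\frac{dP'}{dP}=\sum_{\text{executed}}\Delta-\int\big(|q'|-|q|\big)\,dt,
\end{equation}
where $|q|$ is total mass. Define
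\[
V=\sum_{\text{executed}}\Delta^2+\sup_{\text{offered}}\Delta^2,
\]
where the supremum is over all moves offered in the races of the transcript. The next lemma bounds $\Lambda$ in terms of $V$. Moves that are offered and never executed thus do not accumulate any cost.

\begin{lemma}
\label{lem:race}
Let $P,P'$ be matched and $0<s\leq 1/4$. Under either process, $\Pr[V \leq s^2 \text{ and } |\Lambda|>8Bs] \leq 2e^{-B}$.
\end{lemma}
\begin{proof}
By symmetry it suffices to consider $P$. Fix $\phi=\pm 1/(4s)$ and put $z=\phi(e^\Delta-1)$. If $|\Delta| \leq s$, then $|z| \leq 2|\phi\Delta| \leq 1/2$. Since $|\phi| \geq 1$ and $|e^\Delta-1-\Delta| \leq \Delta^2$,
\[
\ln(1+z) \geq z-z^2 \geq \phi\Delta-5\phi^2\Delta^2.
\]
Consider a third process. It uses the measure $(1+z)q$ until the first race that offers a move with $|\Delta|>s$, and uses $q$ from that race on. Its density $Z$ with respect to $P$ has mean $1$. When $V \leq s^2$, Equation~\eqref{eq:llr} gives
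\[
\ln Z=\sum_{\text{executed}}\ln(1+z)-\phi\int\big(|q'|-|q|\big)\,dt \geq \phi\Lambda-5\phi^2s^2 \geq \phi\Lambda-1.
\]
By Markov's inequality, $\ln Z>B$ has probability at most $e^{-B}$. Apply this to both signs of $\phi$ and use $4s(B+1) \leq 8Bs$.
\end{proof}

\section{Feature Selection Algorithm}
Section~\ref{sec:leverage} collects facts about leverage and introduces the subroutine that removes rows. Section~\ref{sec:algorithm} presents $\falg$ and proves that it is private. Section~\ref{sec:utility} analyzes its utility on an arbitrary database.

\subsection{Leverage}
\label{sec:leverage}

\begin{definition}
A \emph{state} $(S,C)$ is a set $S \ni 0$ of features and a set $C$ of rows. Let $X_{C,S}$ be the corresponding submatrix, and let $H$ be the orthogonal projection in $\R^C$ onto its column span. The \emph{leverage} of row $j$ is $h_j=H_{jj}$, the \emph{residual} is $r=(I-H)y$, and the \emph{loss} is $L(S,C)=\|r\|^2+1/M$. The \emph{gain} of a feature $f$ is $G_f=L(S,C)-L(S\cup\{f\},C)$.
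\end{definition}

The term $1/M$ keeps the loss positive. Because $H$ is a projection, $H_{ij}^2 \leq h_ih_j$ and $h_j \leq 1$. We also need the classical formulas for removing a row.

\begin{lemma}
\label{lem:delete}
Let $\star \notin C$ be a row, and let primes denote quantities at $(S,C\cup\{\star\})$. If $h'_\star<1$, then for $j \in C$,
\[
h_j=h'_j+\frac{(H'_{j\star})^2}{1-h'_\star},\qquad r_j=r'_j+\frac{H'_{j\star}\,r'_\star}{1-h'_\star},\qquad L=L'-\frac{(r'_\star)^2}{1-h'_\star}.
\]
At any state, removing a row $j$ raises each other leverage $h_i$ by at least $H_{ij}^2$ and lowers $L$ by at least $r_j^2$. Adding a feature never lowers a leverage or raises $L$.
\end{lemma}
\begin{proof}
For the other rows, removing $\star$ has the same effect as adding its indicator $e_\star$ to the columns. This adds to $H'$ the projection onto $(I-H')e_\star$, a vector of squared norm $1-h'_\star$, and the formulas follow. If $h'_\star=1$, then $H'_{j\star}=r'_\star=0$ and nothing changes. Adding a feature can only enlarge the column span.
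\end{proof}

The subroutine $\prune$ (Algorithm~\ref{alg:prune}) removes rows whose leverage exceeds about $\mu$ or whose squared residual exceeds about $\tau/W$. Setting $\tau=\infty$ turns the residual clocks off.

\begin{algorithm}[ht]
\caption{$\prune(S,C,\mu,\tau)$}
\label{alg:prune}
\begin{algorithmic}[1]
\LOOP
\STATE Give each $j \in C$ a \emph{leverage clock} of rate $(h_j/\mu)^{B^2}$ and a \emph{residual clock} of rate $(Wr_j^2/\tau)^B$
\STATE Add an \emph{exit clock} of rate $1$
\STATE Choose one clock to ring, with probability proportional to its rate
\STATE If it is the exit clock, return $C$. Otherwise remove its row from $C$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

A row of high leverage can mask other rows and change the order in which they are removed. The next lemma shows that it still has almost no effect on the result.

\begin{lemma}
\label{lem:forced}
Suppose that $h'_\star>2\mu$ and $L' \leq 4\tau/\theta$ at $(S,C\cup\{\star\})$. Then the outputs of $\prune(S,C\cup\{\star\},\mu,\tau)$ and $\prune(S,C,\mu,\tau)$ are at negligible total variation distance.
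\end{lemma}
\begin{proof}
Run both calls in continuous time, and let $T$ be an independent exponential time of rate $2^{B^2/2}$. By the Markov property, it suffices to couple their states at time $T$. The loss never increases, so the residual and exit clocks have total rate at most $1+N(4W/\theta)^B \leq 2^{B^2/4}$. They ring before $T$ with negligible probability, and we may ignore them.

Give each row an independent unit-intensity Poisson process of points $(t,u) \in (0,\infty)\times(0,\mu^{-B^2})$. Remove the row at time $t$ if $u$ is below its current rate. Smaller sets have larger leverages, so two chains driven by these points preserve inclusion.

Let $A_t$ and $A'_t$ be the chains started from $C$ and $C\cup\{\star\}$. Let $U$ be the time of the first point of $\star$ with $u<2^{B^2}$. Then $\star \notin A'_U$, and $U$ is exponential with rate $2^{B^2}$ and independent of the other rows' points. Let $Y_t$ equal $C$ until time $U$ and follow the points afterward. Then
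\[
A_t \subseteq A'_t\setminus\{\star\} \subseteq Y_t \quad\text{for all } t.
\]
Conditioned on $T \geq U$, the set $Y_T$ has the unconditional law of $A_T$, since $T$ is memoryless. Hence $\Pr[Y_T \neq A_T] \leq \E|Y_T|-\E|A_T| \leq N\,\Pr[T<U]$. It follows that $\Pr[A'_T \neq A_T] \leq (N+1)2^{-B^2/2}$.
\end{proof}

Each removal raises the remaining leverages, so removals can cascade. A volume argument limits the cascades. We say that the features have \emph{$b$ bits} if each nonconstant feature, after its own shift and rescaling, takes integer values in $[-2^b,2^b]$. The algorithm does not know $b$ or the rescalings.

\begin{lemma}
\label{lem:volume}
Pass from $(\{0\},D)$ to $(S,C)$ by adding features and removing rows in any order. Let $\Phi$ be the sum of the leverages of the removed rows at their times of removal.
\begin{enumerate}
\item If the features have $b$ bits, then $\Phi \leq |S|(1+\ln(n4^b))$.
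\item If $X_{C,S}^\top X_{C,S} \succeq \kappa^{-1}X_{D,S}^\top X_{D,S}$, then $\Phi \leq |S|\ln\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
For item 1, shifting and rescaling features preserves all column spans, so assume they are integers. The current columns generate a lattice in $\mathbb Z^C$. Its squared covolume is an integer Gram determinant, and so is at least $1$. Adding a column, including column $0$, multiplies it by at most $n4^b$. Removing a row with $h_j<1$ multiplies it by $1-h_j \leq e^{-h_j}$. If $h_j=1$, the lattice contains a shortest nonzero multiple $me_j$. Removing $j$ then divides the covolume by $|m| \geq 1$ and lowers the rank, which can happen at most $|S|$ times. Taking logarithms gives the bound.

For item 2, ignore any feature that is spanned on $D$ by earlier ones. All Gram matrices along the way are then nonsingular. Consider $\ln\det(X_{D,S}^\top X_{D,S})-\ln\det(X_{C,S}^\top X_{C,S})$ at the current state. It starts at $0$ and ends at most $|S|\ln\kappa$. Removing row $j$ raises it by $-\ln(1-h_j) \geq h_j$. Adding a feature does not lower it, because the feature's distance from the span of the earlier ones is at least as large on $D$ as on $C$.
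\end{proof}

\subsection{\texorpdfstring{$\falg$}{DPForward}}
\label{sec:algorithm}
$\falg$ (Algorithm~\ref{alg:main}) keeps a threshold $\tau$ and looks for a step that lowers the loss by about $\tau$. To evaluate a feature, it runs a \emph{trial}: it adds the feature, prunes the rows that now have high leverage, and measures the total drop in loss. Pruning first prevents one extreme value from disqualifying a feature. A rejected trial is forgotten, along with its removals. An accepted trial is followed by a \emph{cleanup} with a stricter leverage threshold. When no trial is accepted, the current \emph{level} ends, and the algorithm stops or halves $\tau$. The set $C$ is never released.

\begin{algorithm}[ht]
\caption{$\falg(D,\theta,\eps,\delta)$}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Initialize $S=\{0\}$, $C=D$, and $\tau=NM^2+1$
\LOOP
\STATE Set $C=\prune(S,C,\lambda/8,\tau)$ \hfill (cleanup)
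\STATE Draw $m$ from the Poisson distribution with mean $B(d+1-|S|)$
\FOR{$m$ trials}
\STATE Draw $f \notin S$ uniformly, and set $C_f=\prune(S\cup\{f\},C,\lambda,\infty)$
\STATE Compute $v=L(S,C)-L(S\cup\{f\},C_f)$
\STATE With probability $a(v)=v^B/(v^B+\tau^B)$, set $(S,C)=(S\cup\{f\},C_f)$ and go to Line 3
\ENDFOR
\STATE If $\tau \leq \theta/M$, leave the loop
\STATE With probability $1-\exp(-(\theta L(S,C)/\tau)^B)$, leave the loop \hfill (stop clock)
\STATE Set $\tau=\tau/2$
\ENDLOOP
\STATE Delete from $X_{C,S}$ each column spanned by earlier ones. Let $A$ be the Gram matrix of the rest, and let $\beta_{\mathrm{ols}}$ be their least squares coefficients on $C$
\STATE Return $S$ and $\hat\beta \sim \mathcal N\big(\beta_{\mathrm{ols}},\tfrac{\tau}{W}A^{-1}\big)$, with all other coefficients zero
\end{algorithmic}
\end{algorithm}

The loop uses the features only through column spans that include the constant column, and the final noise is shaped by $A$. Shifting or rescaling a feature therefore leaves the distribution of $S$ and of the predictions unchanged.

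\begin{theorem}
\label{thm:privacy}
$\falg$ is $(\eps,\delta)$-DP. Its expected running time is polynomial in $n$, $d$, $B$, and $\log M$.
\end{theorem}
\begin{proof}
There are at most $d$ accepted trials and $O(\log(NM))$ levels. Each pass through the loop runs at most $dB$ trials in expectation, and each call to $\prune$ has at most $n+1$ iterations. This gives the running time. It also lets us take union bounds over all clocks and trials.

For privacy, let $D'=D\cup\{\star\}$. We turn the two runs into matched race processes and charge the cost of each executed move to the growth of the leverage of $\star$.

\textbf{1. A common description of the runs.}
In the run on $D'$, we have $L \leq 4\tau/\theta$ throughout except with negligible probability. Indeed, this holds initially, $L$ never increases, and the stop clock almost always rings when $\theta L>2\tau$. Modify this run so that $\star$ is removed as soon as its leverage exceeds $2\lambda$, including at the start of a call to $\prune$. Every call has $\mu \leq \lambda$, so Lemma~\ref{lem:forced} shows that the effect on the output is negligible.

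From now on, $C$ denotes the retained rows of $D$, and a flag records whether $\star$ is \emph{alive}. Unprimed quantities refer to $(S,C)$. Primed quantities refer to $(S,C\cup\{\star\})$ while $\star$ is alive, and equal the unprimed ones afterward. The modified run on $D'$ uses the primed quantities.

Give the run on $D$ the same flag. It is switched off when $h'_\star>2\lambda$ or when one of the two clocks of $\star$ rings, at its primed rate. In both runs, a rejected trial restores the flag. On $D$ the flag affects nothing else, and the other clocks are memoryless, so the output distribution is unchanged.

Both runs are now race processes. A cleanup is a sequence of races. The stop clock is a race with rate $(\theta L/\tau)^B$ and time limit $1$. The inner loop is also one race with time limit $1$. Its moves are pairs $(f,\omega)$, where $\omega$ is the transcript of a trial, and by Poisson thinning its measure is $B\,a(v)\,P_f(d\omega)$. Here $P_f$ is the law of a trial of $f$. Rejected trials do not appear in the transcript.

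Define the potential
\[
p=h'_\star \ \text{ while $\star$ is alive},\qquad p=4\lambda \ \text{ afterward}.
\]
It never decreases, and it is at most $2\lambda$ while $\star$ is alive. We will use the following fact:
\begin{equation}
\label{eq:charge}
\text{if $\star$ is alive and $j \in C$, then $p$ grows by at least the current $(H'_{j\star})^2$ by the time $j$ is gone.}
\end{equation}
If $\star$ is still alive at that time, this follows from Lemma~\ref{lem:delete}. Otherwise $p$ has grown by at least $2\lambda \geq (H'_{j\star})^2$. While $\star$ is alive, Lemma~\ref{lem:delete} also gives
\begin{equation}
\label{eq:compare}
0 \leq h_j-h'_j \leq 2(H'_{j\star})^2 \leq 4\lambda h'_j,\qquad |r_j-r'_j| \leq 2|H'_{j\star}|\,|r'_\star|.
\end{equation}
In particular, $h'_j \geq h_j/2$.

\textbf{2. Unlikely moves.}
In both runs, we set the rates of the following moves to zero.
\begin{enumerate}
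\item[(a)] The leverage clock of $j \in C$, when $h_j<\mu/2$.
\item[(b)] The residual clock of $j \in C$, when $\star$ is alive and $|r'_j|<|r'_\star|/2$.
\item[(c)] The exit clock of a cleanup, when some $j \in C$ has $h_j \geq \lambda/2$, or when $\star$ is alive and $(r'_\star)^2>2\tau/W$.
\item[(d)] Accepting a trial with $\max(v,v')<\tau/2$.
\item[(e)] The stop clock, when $\theta L'<\tau/2$.
\end{enumerate}
In either run, each move in (a)--(c) has at most $2^{-B}$ times the rate of a competing clock. For (a), the competitor is the exit clock. For (b), it is the residual clock of $\star$, since \eqref{eq:compare} gives $|r_j| \leq |r'_\star|/\sqrt2$. For (c), it is a clock of the offending row, since $h_j \geq \lambda/2$ implies $h'_j \geq \lambda/4=2\mu$. Each instance of (d) or (e) has probability at most $2^{-B}$. These changes therefore have a negligible effect on both runs.

\textbf{3. Removing a row.}
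We have $\Delta=0$ for exit clocks, for the clocks of $\star$, and for all moves once $\star$ is dead. Suppose $\star$ is alive and $j \in C$. If the leverage clock of $j$ is offered, then $h'_j \geq \lambda/32$ by (a). Using \eqref{eq:compare} and $(H'_{j\star})^2 \leq 2\lambda h'_j$,
\begin{equation}
\label{eq:row}
|\Delta|=B^2\ln\frac{h_j}{h'_j} \leq \frac{2B^2(H'_{j\star})^2}{h'_j} \leq 16B^2|H'_{j\star}|.
\end{equation}
If the residual clock of $j$ is offered, then (b) and \eqref{eq:compare} give $|r_j-r'_j| \leq 4|H'_{j\star}|\,|r'_j|$. Thus $|\Delta|=2B\,|\ln(r_j/r'_j)| \leq 16B|H'_{j\star}|$, and \eqref{eq:row} holds again. By \eqref{eq:charge}, every executed removal has $\Delta^2$ at most $256B^4$ times the increase in $p$ that it causes.

\textbf{4. Accepting a trial.}
For a move $(f,\omega)$ we have $\Delta=\Lambda(\omega)+\ln(a(v')/a(v))$, where $\Lambda(\omega)$ is the log likelihood ratio between the two laws of the trial. These laws are themselves matched race processes, and Step 3 gives $V(\omega)=O(B^4\lambda)$ for every $\omega$. Apply Lemma~\ref{lem:race} with $s=2^i\sqrt{\lambda/d}$ for the $O(\log(dB))$ integers $i \geq 0$ needed to cover this range. Under either law, except with negligible probability,
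\begin{equation}
\label{eq:trial}
|\Lambda(\omega)| \leq 16B\max\Big(\sqrt{V(\omega)},\sqrt{\lambda/d}\Big).
\end{equation}
We also forbid accepting a trial that violates \eqref{eq:trial}, again with negligible effect.

Consider an accepted trial, and let $\pi$ be the growth of $p$ from just before the trial to the end of the next cleanup. The moves executed in $\omega$ contribute at most $256B^4\pi$ to $V(\omega)$. Any row $j \in C$ whose clock is merely offered in $\omega$ has $h_j \geq \lambda/2$ by (a). Its leverage cannot fall, so by (c) it is gone when the cleanup ends. By \eqref{eq:charge} and \eqref{eq:row}, its offered move also has $\Delta^2 \leq 256B^4\pi$. Hence $V(\omega) \leq 512B^4\pi$.

It remains to compare $v$ and $v'$. They are equal if $\star$ was dead before the trial, so assume it was alive. Let $w=\max(v,v')$, and let $\rho_0$ and $g_0$ be the residual and leverage of $\star$ before the trial. By (c) and (d), $\rho_0^2 \leq 4w/W$.

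If $\star$ dies in the trial, then $\pi \geq 2\lambda$ and $v'-v=\rho_0^2/(1-g_0) \leq 8\sqrt\lambda\,w$. Otherwise, let $\rho_1$ and $g_1$ be its residual and leverage after the trial. Represent the removed rows by indicator columns, and let $Q$ be the new projection minus the old one. Then $Q$ is a projection, and
\[
v'=\|Qy\|^2,\qquad g_1-g_0=\|Qe_\star\|^2 \leq \pi,\qquad |\rho_0-\rho_1|=|\langle Qe_\star,Qy\rangle| \leq \sqrt{\pi w}.
\]
By Lemma~\ref{lem:delete},
\[
|v'-v|=\left|\frac{\rho_0^2}{1-g_0}-\frac{\rho_1^2}{1-g_1}\right| \leq 4|\rho_0|\sqrt{\pi w}+2\pi w+2\pi\rho_0^2 \leq 8\sqrt\pi\,w.
\]
In both cases $|\ln(v'/v)| \leq 16\sqrt\pi$. Since $\ln a(v)$ is $B$-Lipschitz in $\ln v$, we conclude that
\[
\Delta^2=O(B^6\pi+B^2\lambda/d).
\]
A trial that is offered and not executed satisfies the same bounds with $4\lambda$ in place of $\pi$.

\textbf{5. Adding the costs.}
The stop clock rings at most once. When it is offered, (c) and (e) give $0 \leq L'-L \leq 4\tau/W \leq 8L'/W$, so it has $|\Delta| \leq 16B\sqrt\lambda$. The removals in cleanups contribute $O(B^4\lambda)$ to $V$ in total. There are at most $d$ accepted trials, and their values of $\pi$ sum to at most $4\lambda$. Thus every transcript has $V=O(B^6\lambda)$. By Lemma~\ref{lem:race}, under either run and except with negligible probability,
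\[
|\Lambda|=O(B^4\sqrt\lambda)=O(\eps/c_1) \leq \eps/2.
\]

\textbf{6. Releasing the coefficients.}
Fix a transcript. If $\star$ is dead, $\hat\beta$ has the same law in both runs. Otherwise $h'_\star<1$, so both runs delete the same columns. Then $A'=A+x_\star x_\star^\top$ and $\beta'_{\mathrm{ols}}-\beta_{\mathrm{ols}}=A^{-1}x_\star r'_\star$. Change coordinates so that the law on $D$ is standard normal. The two laws now differ in one coordinate only, where they are $\mathcal N(0,1)$ and $\mathcal N(u,1-h'_\star)$. By (c),
\[
u^2=\frac{W(r'_\star)^2}{\tau}\cdot\frac{h'_\star}{1-h'_\star} \leq 8\lambda.
\]
This coordinate is $O(\sqrt B)$ except with negligible probability, and then its log likelihood ratio is $O(B\sqrt\lambda) \leq \eps/2$ in absolute value. Adding the bound from Step 5 completes the proof.
\end{proof}

\subsection{Utility Guarantee}
\label{sec:utility}
We first record that the soft thresholds in $\falg$ behave like hard ones (Lemma~\ref{lem:good}). This yields a guarantee for every database (Theorem~\ref{thm:utility}). A bound on the number of steps (Lemma~\ref{lem:progress}) then lets us compare the output with the best sparse model (Corollary~\ref{cor:oracle}).

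\begin{lemma}
\label{lem:good}
Except with negligible probability, the following hold throughout a run.
\begin{enumerate}
\item A leverage clock removes $j$ only if $h_j \geq \lambda/16$. A residual clock removes $j$ only if $r_j^2 \geq \tau/(2W)$.
\item Every accepted trial has $v \geq \tau/2$.
\item When a level ends, every feature has $G_f \leq \tau$.
\item We always have $\tau \geq \theta L/4$, and at the end $\tau \leq 2\theta L$.
\item The squared error of $\hat\beta$ on $C$ is at most $L(S,C)+4B|S|\tau/W$.
\end{enumerate}
\end{lemma}
\begin{proof}
A clock violating item 1 has rate at most $2^{-B}$ and competes with the exit clock. A trial violating item 2 has $a(v) \leq 2^{-B}$. Removing rows only lowers the loss, so every trial of $f$ has $v \geq G_f$. If $G_f>\tau$, the inner loop therefore ends without an acceptance with probability at most $e^{-B/2}$. For item 4, the stop clock rings with probability at most $2^{-B}$ when $\tau>2\theta L$, and fails to ring with probability at most $\exp(-2^B)$ when $\tau<\theta L/2$. The other stopping rule has $\tau \leq \theta/M \leq \theta L$. Finally, the Gaussian noise adds $\tau/W$ times a $\chi^2$ variable with at most $|S|$ degrees of freedom. This variable exceeds $4B|S|$ with probability at most $e^{-B}$~\cite{LM00}.
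\end{proof}

\begin{theorem}
\label{thm:utility}
Let $D$ be any database and let $(S,C)$ be the final state of $\falg$. Put
\[
K=1+\frac8\theta\ln\frac{L(\{0\},D)}{L(S,C)}.
\]
On the event of Lemma~\ref{lem:good}, which has probability at least $1-\delta$:
\begin{enumerate}
\item No feature has gain above $2\theta L(S,C)$, and $|S| \leq K$.
\item The squared error of $\hat\beta$ on $C$ is at most $(1+\theta|S|/B)\,L(S,C)$.
\item If the features have $b \geq 1$ bits, then $|D\setminus C|=\tilde O(Kb/\eps^2)$. For real features, $|D\setminus C|=\tilde O(K(1+\ln\kappa)/\eps^2)$ whenever $X_{C,S}^\top X_{C,S} \succeq \kappa^{-1}X_{D,S}^\top X_{D,S}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The bounds on the gains and on the error of $\hat\beta$ follow from items 3--5 of Lemma~\ref{lem:good}. By items 1, 2, and 4, an accepted trial multiplies $L$ by at most $1-\theta/8$, and a residual removal multiplies it by at most $1-\theta/(8W)$. Hence $|S| \leq K$, and there are at most $WK$ residual removals. There are at most $16\Phi/\lambda=16W^2\Phi$ leverage removals, and Lemma~\ref{lem:volume} bounds $\Phi$.
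\end{proof}

Up to a constant, $K$ is also the bound on the number of steps that non-private forward selection with stopping threshold $\theta$ takes to reach the same loss. It depends on the final fit and is always at most $1+8\theta^{-1}\ln(nM^3+1)$. The parameter $\kappa$ compares the retained rows with all rows, so collinearity alone does not make it large.

Now fix a set $S^*$ of $k \geq 1$ features, and write
\[
L^*=L(S^*\cup\{0\},D),\qquad J=\log_2\frac{16WN\,L(\{0\},D)}{L^*}.
\]
Following Das and Kempe~\cite{DK11}, a state has \emph{submodularity ratio} $\gamma \in (0,1]$ if
\[
L(S,C)-L(S\cup S^*,C) \leq \frac1\gamma\sum_{f \in S^*}G_f.
\]
Call an accepted trial or a residual removal \emph{early} if it begins while $L>L^*$, and \emph{late} otherwise.

\begin{lemma}
\label{lem:progress}
Assume the event of Lemma~\ref{lem:good}, and suppose each level so far has ended in a state with submodularity ratio $\gamma$. Then each ended with $L \leq L^*+k\tau/\gamma$. So far there have been at most $5kJ/\gamma$ early accepted trials and at most $5WkJ/\gamma$ early residual removals.
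\end{lemma}
\begin{proof}
The first claim holds because $L(S\cup S^*,C) \leq L^*$ and every gain is at most $\tau$. A level with threshold $\tau$ therefore starts with $L-L^* \leq 2k\tau/\gamma$. This includes the first level, where $L \leq \tau$. Accepted trials lower $L$ by at least $\tau/2$, and residual removals lower it by at least $\tau/(2W)$. The level thus has at most $5k/\gamma$ and $5Wk/\gamma$ early ones, respectively. A level with an early step satisfies $\theta L^*/4<\tau \leq 2WL(\{0\},D)$. Since $\theta \geq 1/N$, there are at most $J$ such levels.
\end{proof}

\begin{corollary}
\label{cor:oracle}
Let $\alpha \in (0,1]$ and $\theta \leq \alpha\gamma/(8kJ)$. On the event of Lemma~\ref{lem:good}, if every level ends in a state with submodularity ratio $\gamma$, then the squared error of $\hat\beta$ on $C$ is at most $(1+\alpha)L^*$.
\end{corollary}
\begin{proof}
Suppose there are $z$ late accepted trials, so $|S| \leq 6kJ/\gamma+z$. If $z>0$, the final loss is at most $e^{-\theta z/8}L^*$. If $z=0$, we use $L \leq L^*+2k\theta L/\gamma$ and $J \geq 4$ to get $L \leq L^*/(1-\alpha/16)$. By Theorem~\ref{thm:utility}, the error is at most $e^{\theta|S|/8}L$. In both cases this is at most $e^{3\alpha/32}L^*/(1-\alpha/16) \leq (1+\alpha)L^*$.
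\end{proof}

\section{Gaussian Data}
We now bound the error on fresh samples, with no rows excluded. Let $X$ be Gaussian in $\R^d$ with any mean and any covariance, possibly singular. Let $Y=F(X)+\xi$, where $F$ is an affine function of a set $S^*$ of $k$ features and $\xi \sim \mathcal N(0,\sigma^2)$ is independent of $X$. Write $\Sigma_{S^*|S}$ for the conditional covariance of the features in $S^*$ given those in $S$, and $\hat F$ for the predictor defined by $\hat\beta$.

\begin{theorem}
\label{thm:gaussian}
There are absolute constants $c_2,c_3$ for which the following holds. Let $\gamma \in (0,1]$ and
\[
K_*=\left\lceil\frac{c_2k}{\gamma}\left(B+\ln\frac{\Var(Y)}{\sigma^2}\right)\right\rceil.
\]
Suppose that $\Sigma_{S^*|S} \succeq \gamma\,\diag(\Sigma_{S^*|S})$ whenever $|S| \leq K_*$. Suppose also that $n \leq N \leq 2n$, that $M \geq \max(|\E Y|+B\sqrt{\Var(Y)},\,\sigma^{-2})$, and that $n \geq c_3BW^2K_*$. Run $\falg$ with $\theta=WB^2/N$ on $n$ independent samples. Then with probability at least $1-\delta$, we have $|S| \leq K_*$ and
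\[
\E_X\big(\hat F(X)-F(X)\big)^2=O\left(\frac{\sigma^2WB^2K_*}{n}\right)=\tilde O\left(\frac{\sigma^2k}{\gamma\eps n}\Big(1+\ln\frac{\Var(Y)}{\sigma^2}\Big)\right).
\]
\end{theorem}
\begin{proof}
We work on the event of Lemma~\ref{lem:good} and omit events of negligible probability. In particular, all labels lie in $[-M,M]$.

\textbf{1. Concentration.}
Let $\xi \in \R^n$ now denote the noise vector. We have $n\sigma^2/2 \leq \|\xi\|^2 \leq 2n\sigma^2$ and $L(\{0\},D) \leq 3n\Var(Y)$. Consider a feature set $T \ni 0$ with $|T| \leq 3K_*$ and a row set $R$ with $|R| \leq 2WK_*$. Let $\Pi$ be the projection onto the columns in $T$ and the indicators of the rows in $R$. Simultaneously for all such $T$ and $R$, and all linear combinations $g$ of the features in $T$,
\begin{gather}
\tfrac34n\,\E g^2 \leq \sum_{j \in D}g(x_j)^2 \leq 2n\,\E g^2,\qquad \sum_{j \in R}g(x_j)^2 \leq B(|T|+|R|)\,\E g^2, \label{eq:design}\\
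\|\Pi\xi\|^2 \leq B\sigma^2(|T|+|R|). \label{eq:noise}
\end{gather}
To see this, note that the functions $g$ have an orthonormal basis consisting of the constant and independent standard normals. For fixed $T$ and $R$, the standard singular value bounds~\cite[Theorem 5.39 and Corollary 5.35]{V12} show that the two parts of \eqref{eq:design} fail with probabilities $e^{-\Omega(n)}$ and $e^{-\Omega(B(|T|+|R|))}$. The second bound also applies to \eqref{eq:noise}, which is a $\chi^2$ tail given the features. There are at most $(d+1)^{|T|}n^{|R|}$ choices of each size, so a union bound suffices.

Since $B(|T|+|R|) \leq n/4$, the set $C=D\setminus R$ satisfies
\begin{equation}
\label{eq:isometry}
\tfrac12n\,\E g^2 \leq \sum_{j \in C}g(x_j)^2 \leq 2n\,\E g^2.
\end{equation}

\textbf{2. Small states.}
Call $(S,C)$ \emph{small} if $|S| \leq K_*+1$ and $R=D\setminus C$ has at most $WK_*+1$ rows. Small states have three properties.

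First, $h_j=\sup_g g(x_j)^2/\sum_{i \in C}g(x_i)^2 \leq 6BK_*/n<\lambda/16$. So no leverage clock rings.

Second, if $|S| \leq K_*$, the submodularity ratio is $\gamma/4$. Let $Q$ be the Gram matrix on $C$ of the features in $S^*$ after projecting out $S$, and let $c$ be their vector of inner products with $r$. Minimizing \eqref{eq:isometry} over the coefficients on $S$ gives $\frac n2\Sigma_{S^*|S} \preceq Q \preceq 2n\Sigma_{S^*|S}$. Hence $Q \succeq \frac\gamma4\diag(Q)$. Omitting features with $Q_{ff}=0$,
\[
L(S,C)-L(S\cup S^*,C)=c^\top Q^{-1}c \leq \frac4\gamma\sum_f\frac{c_f^2}{Q_{ff}}=\frac4\gamma\sum_{f \in S^*}G_f.
\]

Third, take $T=S\cup S^*$. Then $L \geq L(T,C)=\|\xi\|^2-\|\Pi\xi\|^2+1/M$, while $L^* \leq \|\xi\|^2+1/M$. By \eqref{eq:noise},
\begin{equation}
\label{eq:floor}
L \geq n\sigma^2/4,\qquad L^*-L \leq B\sigma^2(|S|+k+|R|).
\end{equation}
The first bound also holds for $L^*$, so $J=O(B+\ln(\Var(Y)/\sigma^2))$.

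\textbf{3. The run stays small.}
We show by induction over the steps that $|S| \leq K_*$ and $|R| \leq WK_*$. If this has held so far, the next state is small. By Lemma~\ref{lem:progress}, there have been $O(kJ/\gamma)$ early accepted trials and $z_0=O(WkJ/\gamma)$ early steps in all. Suppose there have been $z_1$ late accepted trials and $z_2$ late residual removals. By \eqref{eq:floor},
\[
\tau \geq \theta L/4 \geq WB^2\sigma^2/32 \geq 4WB\sigma^2.
\]
The late steps have therefore lowered the loss by at least $2B\sigma^2(Wz_1+z_2)$, starting from at most $L^*$. Comparing with \eqref{eq:floor} gives
\[
2(Wz_1+z_2) \leq 1+k+z_0+z_1+z_2.
\]
Thus $Wz_1+z_2=O(WkJ/\gamma)$. It follows that $|S|=O(kJ/\gamma)$ and $|R|=O(WkJ/\gamma)$, which completes the induction for large $c_2$.

\textbf{4. The final error.}
At the end, $L \leq L^*+4k\tau/\gamma$ and $\tau \leq 2\theta L$. Since $8k\theta/\gamma \leq 1/2$, we get $L \leq 2L^* \leq 6n\sigma^2$ and $\tau \leq 12WB^2\sigma^2$. Let $g=\hat F-F$. By item 5 of Lemma~\ref{lem:good},
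\[
\sum_{j \in C}(\xi_j-g(x_j))^2 \leq \|\xi\|^2+O(WB^2K_*\sigma^2).
\]
With $T=S\cup S^*$, the left side equals $\|\xi\|^2-\|\Pi\xi\|^2+\sum_{j \in C}((\Pi\xi)_j-g(x_j))^2$. Equation~\eqref{eq:noise} and the triangle inequality now give $\sum_{j \in C}g(x_j)^2=O(WB^2K_*\sigma^2)$. The theorem follows from \eqref{eq:isometry}.
\end{proof}

\subsection{Discussion}
\textbf{Optimality.} Even without privacy, and with independent standard Gaussian features, the minimax excess risk is of order $\sigma^2k\log(d/k)/n$ in this range of $n$~\cite{Ver12}. For constant $\eps$ and $\gamma$, Theorem~\ref{thm:gaussian} is therefore tight up to logarithmic factors. Its choice of $\theta$ does not involve $k$, $\gamma$, or $\sigma$.

\textbf{Redundant features.} In the model of~\cite{DGJ23}, the relevant features are independent and every other feature is a copy of one of them or is independent of them. Then $\Sigma_{S^*|S}$ is always diagonal, so $\gamma=1$. The same holds for copies with independent noise of any size. If all pairs of features have correlation $1/2$, we may take $\gamma=1/2$. In these examples the restricted condition number is infinite, arbitrarily large, and at least $k+1$, respectively.

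\textbf{Ties and linearity.} $\falg$ scores a feature by the squared error that it removes, so it responds to linear fit. Theorem~\ref{thm:utility} permits ties, and one-hot features have $b=1$.

\section{Conclusion}
Our results have several limitations. First, $\falg$ satisfies approximate privacy, whereas $\kalg$ satisfies pure privacy. Second, our bound on the number of removed rows is linear in the bit length $b$ and quadratic in $1/\eps$, and we do not know whether either dependence is necessary. Third, like non-private forward selection, the algorithm is only guaranteed to compete with the best sparse model under a submodularity condition. Finally, the logarithmic factors are large and we have run no experiments, so we make no claim of a practical improvement.

Within these limits, ranks are not needed to select features privately without bounds. The least squares criterion can be used directly, because a row's influence over the whole search is controlled by its final leverage.

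\end{document}
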